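# Sharp bounds on second-moment ambiguity for sparse multi-reference alignment with collision-free signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the high noise regime of multi-reference alignment (MRA), a signal can be learned from order $\sigma^4$ samples only to the extent that its second moment identifies it. On the integers, the second moment identifies every collision-free signal with at least seven nonzero entries, up to shift, reflection and sign. On a cycle, where MRA takes place, there are exceptions. We ask how many degrees of freedom these exceptions have.

We show that for sparsity at most $s$ the answer is $(1+o(1))\sqrt s$, both for the values of the signal and for the positions of its support. The upper bound holds for every signal length $L$. The lower bound is attained by arbitrarily dilute signals built from lines in a finite projective space. Finally, for prime $L$ we show that there are no exceptions with $7\le s\le(\log L)^{2-o(1)}$.

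## 1 Introduction

### 1.1 Introduction

Write $\mathbb Z_L=\mathbb Z/L\mathbb Z$. In the MRA model, an unknown signal $\theta:\mathbb Z_L\to\mathbb R$ is observed through
$$Y_i=G_i\theta+\sigma\xi_i,\qquad i=1,\dots,n,$$
with independent uniform cyclic shifts $G_i$ and independent standard Gaussian vectors $\xi_i$. Let $P_\theta$ be the law of one observation. The second moment tensor of $G_i\theta$ carries the same information as the ***autocorrelation***
$$R_\theta(x)=\sum_{j\in\mathbb Z_L}\theta(j+x)\theta(j).$$
Call $\theta$ and $\phi$ ***equivalent*** if $\phi(j)=\pm\theta(x\pm j)$ for some $x$ and some fixed choice of the two signs. Equivalent signals have the same autocorrelation.

For $A\subseteq\mathbb Z_L$, let $\mathcal D(A)$ be the multiset of differences $a-a'$ of distinct elements of $A$. The set $A$ is ***collision-free*** if $\mathcal D(A)$ has no repeated element. A signal is collision-free if its support is.

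### 1.2 Estimation rates for MRA and the beltway problem

Bandeira, Niles-Weed and Rigollet [1] showed that estimation at high noise is governed by the first moment tensor that separates the candidate signals. Ghosh and Rigollet [11] obtained the local rate $\sigma^2/\sqrt n$ for collision-free signals. Ghosh, Mukherjee and Pan [10] studied the minimax version of this rate.

Both papers appeal to the corrected form of a statement of Piccard. Bloom [8] found six-point counterexamples to that statement, and Bekir and Golomb proved the following.

**Theorem 1.2.1** ([3]). Two collision-free sets of at least seven *integers* with the same differences agree up to translation and reflection.

Ranieri, Chebira, Lu and Vetterli [12] deduced the corresponding uniqueness theorem for signals on the line. A cyclic version is stated in [10, Appendix B]. It fails even when reflections are allowed, as the examples below show. This does not affect local comparisons between signals with the same support.

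Some cyclic exceptions are known. All perfect difference sets with a given modulus have the same differences, for example $\{0,1,3,9\}$ and $\{0,1,4,6\}$ modulo $13$. Sets with equal differences were classified for four points by Rosenblatt and Berman [13], and for five points by Erickson and Jones [9]. The latter found infinite families without repeated distances, each with at most two parameters besides rotation.

Bendory, Edidin and Mickelin [6, Remark 5.6] expected collision-free examples on the circle beyond Bloom's. They also proved uniqueness when the pairwise products of the nonzero entries are distinct [6, Corollary 3.3], which confines the exceptions to hypersurfaces. See [4] for the wider problem of generic uniqueness. We know of no work that determines how the size of the collision-free exceptional set grows with the sparsity.

### 1.3 The space of ambiguous signals

A collision-free signal $\theta$ is ***ambiguous*** if $R_\theta=R_\phi$ for some inequivalent collision-free $\phi$. Proposition 2.1.2 gives the statistical meaning of this notion. Up to equivalence, unambiguous signals can be estimated from order $\sigma^4$ samples, while ambiguous ones need order $\sigma^6$.

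Let $\mathcal A_{s,L}\subseteq\mathbb R^L$ be the set of ambiguous signals with at most $s$ nonzero entries. This set is semialgebraic, and its dimension measures the freedom in the values. Let $N(s,L)$ be the number of distinct supports of its members. The growth of $N(s,L)$ in $L$ measures the freedom in the positions.

If collisions are permitted, both kinds of freedom are linear in $s$. To see this, convolve an arbitrary $\lfloor s/3\rfloor$-sparse signal with an asymmetric three-point signal and with its reflection.

Call $(A,B)$ a ***nontrivial pair*** if $A,B\subseteq\mathbb Z_L$ are collision-free, $\mathcal D(A)=\mathcal D(B)\neq\emptyset$, and $B$ is not of the form $x\pm A$. Its ***size*** is $|A|=|B|$. A ***relation*** of the pair is a quadruple $(a,a',b,b')\in A^2\times B^2$ with
$$a-a'=b-b'\neq0.$$
Every ordered pair of distinct points of $A$, or of $B$, occurs in exactly one relation.

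### 1.4 Main Results

**Theorem 1.4.1.** As $s\to\infty$,
$$\max_L\ \dim\mathcal A_{s,L}=(1+o(1))\sqrt s
\qquad\text{and}\qquad
\limsup_{L\to\infty}\frac{\log N(s,L)}{\log L}=(1+o(1))\sqrt s .$$

**Theorem 1.4.2.** There is an absolute constant $C$ with the following property. If $s\ge7$ and $L$ is a prime exceeding $\exp(C\sqrt s\log^2s)$, then no collision-free signal with exactly $s$ nonzero entries is ambiguous.

Theorem 1.4.2 covers $s\le c(\log L)^2/(\log\log L)^4$. Direct rectification [7] of Theorem 1.2.1 covers only $s\le c\log L$. We do not claim that this range is optimal. In particular, we leave open whether it extends to $s\le L^c$ for prime $L$.

Theorem 1.4.1 will follow from the next two results. The first is the uniform upper bound.

**Theorem 1.4.3.** Let $(A,B)$ be a nontrivial pair of size $s$. For $\varepsilon=\pm1$, let $\mathcal V_\varepsilon$ be the space of all $(f,g)\in\mathbb R^A\times\mathbb R^B$ such that
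$$f(a)+\varepsilon f(a')=g(b)+\varepsilon g(b')\quad\text{for every relation }(a,a',b,b').$$
Then $\dim\mathcal V_\varepsilon\le(1+o(1))\sqrt s$, uniformly in $L$, $A$ and $B$.

The second is the matching construction.

**Theorem 1.4.4.** Let $q$ be a prime power, let $2\le k\le q$, and let $L=K(q^3+q^2+q+1)$. There are $(q+1)$-element subsets $A_1,\dots,A_k,B_1,\dots,B_k$ of $K\mathbb Z_L$ with the following property.

Suppose the residues modulo $K$ of $t_1,\dots,t_k\in\mathbb Z_L$ are distinct and form a collision-free subset of $\mathbb Z_K$. Then, for all nonzero reals $c_1,\dots,c_k$, the signals
$$\theta=\sum_{i=1}^kc_i\mathbf 1_{A_i+t_i},\qquad\phi=\sum_{i=1}^kc_i\mathbf 1_{B_i+t_i}$$
are collision-free, are inequivalent, and satisfy $R_\theta=R_\phi$.

For example, take $q=3$ and $k=2$. Up to equivalence, one obtains the two eight-point sets
$$\{0,K,4K,13K\}\ \cup\ \big(\{0,2K,17K,24K\}\pm t\big)\subseteq\mathbb Z_{40K},\qquad 2t\not\equiv0\pmod K .$$
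Their differences agree because $\{0,2,17,24\}-\{0,1,4,13\}$ is symmetric modulo $40$.

Section 2 introduces the tools. Section 3 proves Theorem 1.4.3, with one lemma deferred to Appendix A. Section 4 proves Theorem 1.4.4 and deduces Theorem 1.4.1. Section 5 proves Theorem 1.4.2.

## 2 Preliminaries

### 2.1 Second Moments of Collision-Free Signals

If $\theta$ is collision-free with support $A$, then $R_\theta(a-a')=\theta(a)\theta(a')$ for distinct $a,a'\in A$. At all other nonzero points, $R_\theta$ vanishes. In particular, for distinct $a,a',a''\in A$,
$$\theta(a)^2=\frac{R_\theta(a-a')R_\theta(a-a'')}{R_\theta(a'-a'')}.\tag{1}$$

**Lemma 2.1.1.** Let $\theta,\phi$ be inequivalent collision-free signals with $R_\theta=R_\phi$. Then their supports form a nontrivial pair, and $(\log|\theta|,\log|\phi|)\in\mathcal V_+$.

*Proof.* A collision-free signal with at most two nonzero entries is determined up to equivalence by its autocorrelation. So both supports have at least three points, and they have the same differences.

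Suppose the supports agreed up to translation and reflection. We could then assume them equal, and (1) together with the pairwise products would give $\phi=\pm\theta$. Hence the pair is nontrivial. Finally, $\theta(a)\theta(a')=\phi(b)\phi(b')$ for every relation. ∎

The next proposition is a standard consequence of moment methods and is not used later. Let $\bar\rho(\theta,\phi)$ be the Euclidean distance from $\theta$ to the equivalence class of $\phi$.

**Proposition 2.1.2.** Fix $L$ and $0<m\le M$. Let $\mathcal T$ be the set of collision-free signals with at least three nonzero entries, all of modulus in $[m,M]$. Let $\sigma\to\infty$.

(i) If $n/\sigma^4\to\infty$, a single estimator satisfies $\bar\rho(\hat\theta,\theta)=O_P(\sigma^2/\sqrt n)$ at every unambiguous $\theta\in\mathcal T$.

(ii) If $\theta$ is ambiguous, there is an inequivalent collision-free $\phi$ such that no estimator is $\bar\rho$-consistent at both $\theta$ and $\phi$ when $n=o(\sigma^6)$.

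*Proof.* (i) The statistic $\hat R=n^{-1}\sum_iR_{Y_i}-L\sigma^2\mathbf 1_{\{0\}}$ has mean $R_\theta$ and variance $O(\sigma^4/n)$. Let $\hat\theta$ minimise $\|R_\phi-\hat R\|$ over $\phi\in\mathcal T$. Then $\|R_{\hat\theta}-R_\theta\|\le2\|\hat R-R_\theta\|$, so compactness of $\mathcal T$ gives consistency. Once $\bar\rho(\hat\theta,\theta)<m$, the supports and signs agree after an equivalence, and (1) gives the rate.

(ii) Take an inequivalent collision-free $\phi$ with $R_\phi=R_\theta$. Since $\sum_xR_\theta(x)=(\sum_j\theta(j))^2$, we may choose the sign of $\phi$ so that the first moments also agree. Two fixed signals with equal first and second moment tensors satisfy $D_{\rm KL}(P_\theta\|P_\phi)=O(\sigma^{-6})$. This is [1, Lemma 8 and Theorem 9], in the form given in [10, Section 2.1]. Pinsker's inequality completes the proof. ∎

### 2.2 The Blocks of a Nontrivial Pair

Fix a nontrivial pair $(A,B)$ of size $s$. For $\tau=\pm1$ and $x\in\mathbb Z_L$, call
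$$X=A\cap(x+\tau B)$$
a ***block*** of ***type*** $\tau$ and ***label*** $x$ if $|X|\ge2$. Blocks of opposite types are regarded as different, even when they have the same points.

The ***mate*** of $a\in X$ is $a^X=\tau(a-x)\in B$. The sets $X^*=\{a^X:a\in X\}$ are the blocks of the pair $(B,A)$, so the next lemma applies to them too.

**Lemma 2.2.1.**

(i) If $(a,a',b,b')$ is a relation, then $\{a,a'\}$ lies in exactly one block of each type. The mate of $a$ is $b$ in the block of type $+$, and $b'$ in the block of type $-$. Consequently $\sum_X|X|(|X|-1)=2s(s-1)$.

(ii) Distinct blocks of the same type share at most one point. Blocks of opposite types share at most two.

(iii) Every block has at most $4s/5$ points.

(iv) For $0<\delta\le1$, the sizes of the blocks with at least $(1+\delta)\sqrt s$ points sum to at most $4s/\delta$.

*Proof.* Part (i) and the first claim of (ii) restate that $a-a'$ has exactly one representation as a difference in $B$.

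In a collision-free set, a sum of two elements determines them up to order. If $a=x+b=y-b'$, then $b+b'=y-x$, which leaves at most two choices of $b$. This proves (ii).

For (iii), replace $B$ by $x+\tau B$, so that $X=A\cap B$. Put $k=s-|X|\ge1$. Consider the $k|X|$ relations with $a\notin X$ and $a'\in X$. We cannot have both $b,b'\in X$, since $A$ is collision-free. There remain three cases.

- At most $k^2$ of these relations have $b,b'\notin X$.
- If $b\notin X$ and $b'\in X$, then $a'-b'=a-b\ne0$. So $(a,b)$ determines the relation, giving at most $k^2$.
- If $b\in X$ and $b'\notin X$, then $a'+b=a+b'$. So $(a,b')$ leaves at most two choices, giving at most $2k^2$.

Thus $|X|\le4k$, which is (iii).

Part (iv) is Johnson's counting argument. Suppose there are $\nu$ such blocks of one type, with total size $\Sigma$. By Cauchy–Schwarz and (ii),
$$\frac{\Sigma^2}{s}\le\sum_{X,X'}|X\cap X'|\le\Sigma+\nu^2\le\Sigma+\frac{\Sigma^2}{(1+\delta)^2s}.$$
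Hence $\Sigma\le2s/\delta$. Add the bounds for the two types. ∎

## 3 Uniform Upper Bound for Nontrivial Pairs

In this section we prove Theorem 1.4.3. As in rank bounds for design matrices [2], we bound the dimension of a solution space by the squared entries of an averaged system of equations. The work lies in removing the very large blocks, and in showing that the two types of block do not reinforce each other.

Fix $\delta\in(0,1)$ and let $s\to\infty$. Here and in Appendix A, implied constants depend only on $\delta$. We call a block

- ***small*** if $|X|<\delta\sqrt s$;
- ***critical*** if $\delta\sqrt s\le|X|<(1+\delta)\sqrt s$;
- ***large*** if $(1+\delta)\sqrt s\le|X|<s^{2/3}$;
- ***huge*** if $|X|\ge s^{2/3}$.

By Lemma 2.2.1(i), there are $O(s)$ critical blocks. Each point of $A$ lies in $O(\sqrt s)$ of them, and each point of $B$ lies in $O(\sqrt s)$ of the corresponding sets $X^*$. Put
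$$\Omega_\tau=\{(a,a^X):X\text{ critical of type }\tau,\ a\in X\},\qquad\Omega=\Omega_+\cap\Omega_- .$$
Then $|\Omega_\tau|=O(s^{3/2})$. We also regard $\Omega$ as a $0/1$ matrix indexed by $A\times B$.

**Lemma 3.1.** We have $\displaystyle\sum_{X\text{ critical}}|X|(|X|-1)^2\le(1+\delta+o(1))s^{5/2}$.

*Proof.* Let $\Delta$ count the ordered pairs of distinct points of $A$ that lie in critical blocks of both types. The sum is at most $(1+\delta)\sqrt s\,(s^2+\Delta)$, so it suffices to show that $\Delta=o(s^2)$.

Let $\mu(a,b)$ count the critical blocks $X$ of type $+$ with $a\in X$ and $b\in X^*$. Summing over pairs of critical blocks of type $+$ and using Lemma 2.2.1(ii),
$$\sum_{a,b}\mu(a,b)^2=\sum_{X,X'}|X\cap X'|\,|X^*\cap X'^*|=O(s^2).$$
Suppose $(a,a')$ is counted by $\Delta$. Let $(a,a',b,b')$ be its relation and $X$ its block of type $+$. Then $(a,b')\in\Omega_-$ and $b'=(a')^X$, so $(a,b',X)$ determines $a'$. By Cauchy–Schwarz,
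$$\Delta\le\sum_{(a,b')\in\Omega_-}\mu(a,b')=O(s^{3/4}\cdot s)=O(s^{7/4}).\qquad∎$$

**Lemma 3.2.** We have $\|\Omega^{\mathsf T}\Omega\|_F^2=O(s^{5/2-1/36})$.

The degree bounds alone give $O(s^{5/2})$. The saving uses the group structure, and is proved in Appendix A.

*Proof of Theorem 1.4.3.* We divide the argument into three steps.

**Averaging the relations.** Restrict to the subspace of $\mathcal V_\varepsilon$ on which $\sum f=\sum g=0$. Its dimension $d$ is at least $\dim\mathcal V_\varepsilon-2$. Put $\lambda=s-1-\varepsilon$.

Squaring the defining equations and summing over all relations gives $2\lambda\|f\|^2=2\lambda\|g\|^2$. So we can choose a basis $(f_j,g_j)_{j\le d}$ in which both $(f_j)$ and $(g_j)$ are orthonormal. Define $v_a=(f_j(a))_j$ and $w_b=(g_j(b))_j$ in $\mathbb R^d$. For all reals $c_b$,
$$\sum_b\|w_b\|^2=d,\qquad\|w_b\|\le1,\qquad\Big\|\sum_bc_bw_b\Big\|^2\le\sum_bc_b^2.\tag{2}$$
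The same statements hold for the $v_a$.

Fix $a$ and sum the identity $v_a+\varepsilon v_{a'}=w_b+\varepsilon w_{b'}$ over $a'\ne a$. By Lemma 2.2.1(i),
$$\lambda v_a=\sum_{X\ni a}\varepsilon_X(|X|-1)\,w_{a^X},\tag{3}$$
where $\varepsilon_X=1$ for type $+$ and $\varepsilon_X=\varepsilon$ for type $-$.

**Huge blocks.** By Lemma 2.2.1(iv), the number $\nu$ of huge blocks is $O(s^{1/3})$. Let $Z$ be their union, and let $Z^*$ be the union of the corresponding sets $X^*$. Put
$$z^2=\sum_{a\in Z}\|v_a\|^2,\qquad z_*^2=\sum_{b\in Z^*}\|w_b\|^2.$$

For each $a\in Z$, choose a huge block $X(a)$ containing it. By Lemma 2.2.1(ii), any block $X$ contains at most $2\nu$ points $a\in Z$ with $X(a)\ne X$. Hence
$$\sum_{a\in Z}\ \sum_{X\ni a,\ X\ne X(a)}(|X|-1)^2\le2\nu\sum_X(|X|-1)^2\le4\nu s^2.\tag{4}$$

For $a\in Z$, write (3) as $\lambda v_a=p_a+e_a$, where $p_a$ is the term coming from $X(a)$. Distinct blocks of one type give distinct mates of $a$. Therefore (2) and (4) give $\sum_{a\in Z}\|e_a\|^2\le8\nu s^2$.

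For the main terms, Lemma 2.2.1(iii) and the analogue of (4) in $B$ give
$$\sum_{a\in Z}\|p_a\|^2\le\sum_{b\in Z^*}\|w_b\|^2\sum_{X\text{ huge},\ b\in X^*}(|X|-1)^2\le(4s/5)^2z_*^2+4\nu s^2.$$
Thus $\lambda z\le\frac45sz_*+5s\sqrt\nu$. By symmetry, the same inequality holds with $z$ and $z_*$ interchanged. Since $\lambda\ge s-2$, adding the two gives
$$z^2=O(\nu)=O(s^{1/3}).\tag{5}$$

**The remaining blocks.** For $a\notin Z$, let $W(a,b)$ be the sum of $\varepsilon_X(|X|-1)$ over the blocks $X\ni a$ with $a^X=b$. There is at most one such block of each type. For $a\in Z$, put $W(a,b)=0$.

Let $U(a,b)=\langle v_a,w_b\rangle$. The matrix $U$ has exactly $d$ nonzero singular values, all equal to $1$. Taking the inner product of (3) with $v_a$ and summing over $a\notin Z$ gives
$$\lambda(d-z^2)=\langle W,U\rangle .\tag{6}$$

Split $W=W_1+W_2+W_3$. Here $W_1$ collects the contributions of small and large blocks. The matrices $W_2$ and $W_3$ collect the contributions of critical blocks outside and inside $\Omega$, respectively.

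By parts (i) and (iv) of Lemma 2.2.1,
$$\|W_1\|_F^2\le2\sum_{X\text{ small or large}}|X|(|X|-1)^2\le4\delta s^{5/2}+O(s^{7/3}).$$
Each entry of $W_2$ comes from at most one block, so Lemma 3.1 gives
$$\|W_2\|_F^2\le(1+\delta+o(1))s^{5/2}.$$
Finally, $|W_3|\le4\sqrt s\,\Omega$ entrywise. By Lemma 3.2, its Schatten $4$-norm satisfies
$$\|W_3\|_{S_4}^4=\|W_3^{\mathsf T}W_3\|_F^2\le256s^2\|\Omega^{\mathsf T}\Omega\|_F^2=o(s^{9/2}).$$

Apply Hölder's inequality for Schatten norms to (6), and use (5). With $\gamma=\sqrt{1+\delta}+2\sqrt\delta$, we get
$$\lambda\big(d-O(s^{1/3})\big)\le(\gamma+o(1))\,s^{5/4}d^{1/2}+o(s^{9/8})\,d^{3/4}.$$
For $t=d/\sqrt s$, this reads
$$t\le(\gamma+o(1))t^{1/2}+o(1)t^{3/4}+o(1).$$
Hence $t\le\gamma^2+o(1)$. Since $\gamma\to1$ as $\delta\to0$, the theorem follows. ∎

## 4 Lower Bound for Ambiguous Signals

We start from the classical orbits of lines under a Singer cycle [15]; see [14] for related constructions of collision-free sets from subspaces. The additional observation is that duality preserves the differences between *every two* lines. In the language of [5], this produces homometric partitions. The construction was suggested by Lie's surfaces of double translation.

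*Proof of Theorem 1.4.4.* Let $F=\mathbb F_{q^4}$. The group $H=F^\times/\mathbb F_q^\times$ is cyclic of order $q^3+q^2+q+1$. A ***line*** is a two-dimensional $\mathbb F_q$-subspace of $F$, regarded as a set of $q+1$ points of $H$. The number of lines is
$$(q^2+1)(q^2+q+1)=q|H|+(q^2+1).$$

The group $H$ acts on lines by multiplication. A line fixed by $x\in F\setminus\mathbb F_q$ is a vector space over $\mathbb F_q(x)$, so it is one of the $q^2+1$ multiples of $\mathbb F_{q^2}$. The other lines therefore form $q$ free orbits. Choose $\ell_1,\dots,\ell_k$ from distinct free orbits.

Let $\ell^\perp$ be the orthogonal complement of $\ell$ for the form $\operatorname{Tr}_{F/\mathbb F_q}(xy)$. It is again a line, and
$$(x\ell)^\perp=x^{-1}\ell^\perp,\qquad\dim(\ell^\perp\cap\ell'^\perp)=4-\dim(\ell+\ell')=\dim(\ell\cap\ell').$$
Define $A_i=\ell_i$ and $B_i=\{y^{-1}:y\in\ell_i^\perp\}$, as subsets of $H$. For all $i,j$ and $x\in H$,
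$$\begin{aligned}\#\{(a,a')\in A_i\times A_j:a/a'=x\}&=|\ell_i\cap x\ell_j|\\&=|\ell_i^\perp\cap x^{-1}\ell_j^\perp|\\&=\#\{(b,b')\in B_i\times B_j:b/b'=x\}.\end{aligned}\tag{7}$$
This number is at most one unless $i=j$ and $x=1$, because distinct lines share at most one point.

We also note that $B_1$ is not a line. The orbit of $\ell_1^\perp$ is free, so $\ell_1^\perp=y\langle1,\alpha\rangle$ with $\alpha\notin\mathbb F_{q^2}$. The elements $1,\alpha^{-1},(1+\alpha)^{-1}$ are linearly independent over $\mathbb F_q$, as one sees on multiplying them by $\alpha(1+\alpha)$.

Now identify $H$ with $K\mathbb Z_L$ and write it additively. By (7), $A_i-A_j=B_i-B_j$ as multisets for all $i,j$. Expanding the autocorrelations gives $R_\theta=R_\phi$.

**The signals are collision-free.** The sets $\mathcal D(A_i)=\mathcal D(B_i)$ have no repetitions, by (7). They are also pairwise disjoint, since a common difference of $A_i$ and $A_j$ would give a repeated element of $A_i-A_j$. This handles differences within the layers $A_i+t_i$.

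A difference between layers $i\ne j$ lies in $t_i-t_j+H$. By the hypothesis on the $t_i$, this coset differs from $H$ and determines $(i,j)$. Then (7) determines the two points. The same argument applies to $\phi$.

**The signals are inequivalent.** Suppose $y\mapsto x+\tau y$ maps the support of $\theta$ onto that of $\phi$. It permutes the cosets of $H$, so it maps each $A_i+t_i$ onto some $B_j+t_j$. Comparing differences forces $j=i$.

If $\tau=-1$, then $2t_1\equiv x\equiv2t_2\pmod K$, which is a collision among the $t_i$. If $\tau=1$, then $B_1$ is a translate of $A_1$ in $H$, and hence a line. Both cases are impossible. ∎

*Proof of Theorem 1.4.1.* For the lower bounds, let $q$ be the largest prime with $q(q+1)\le s$. The prime number theorem gives $q=(1+o(1))\sqrt s$. Apply Theorem 1.4.4 with $k=q$ and $K\to\infty$.

The hypothesis on the $t_i$ excludes $O_q(1)$ linear congruences modulo $K$. Each is satisfied by at most a $2/K$ fraction of all tuples, so $(1-o(1))L^q$ tuples are admissible. A given support arises from at most $s^q$ tuples, because it contains $a_i+t_i$ for fixed $a_i\in A_i$. Hence $N(s,L)\ge(1-o(1))(L/s)^q$ along these $L$. Fixing one admissible tuple and varying the $c_i$ gives $\dim\mathcal A_{s,L}\ge q$.

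For the upper bounds, Theorem 1.4.3 shows that $\dim\mathcal V_\pm\le(1+o(1))\sqrt s$ for all nontrivial pairs of size at most $s$. Pairs of bounded size are covered by the trivial bound $2|A|$.

By Lemma 2.1.1, $\mathcal A_{s,L}$ is covered by finitely many manifolds
$$\big\{(\pm e^{f(a)})_{a\in A}:(f,g)\in\mathcal V_+\big\},$$
one for each nontrivial pair and each choice of signs. This bounds its dimension.

To count supports, number the points of $A$ and $B$. The relations then form a homogeneous integer linear system in the positions of these points. For fixed $s$, only finitely many such systems arise, over all $L$. The real solution space of each one is the corresponding $\mathcal V_-$. By the Smith normal form, each has $O_s(L^{\dim\mathcal V_-})$ solutions modulo $L$. Summing over the systems bounds $N(s,L)$. ∎

## 5 Uniqueness for Prime Length

In this section we prove Theorem 1.4.2. We show that a nontrivial pair is generated by few of its points, and then lift it to the integers by the usual pigeonhole argument [7]. A gain from $\log L$ to $(\log L)^2$ in a different lifting problem was obtained recently in [16].

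For $J\subseteq B$, let $\mathcal G_J$ be the graph on $A$ in which $a$ and $a'$ are joined when $a-a'\in J-J$.

**Lemma 5.1.** Every nontrivial pair of size $s$ admits a set $J\subseteq B$ with $|J|=O(\sqrt s\log s)$ such that $\mathcal G_J$ has fewer than $840$ components.

*Proof.* Call a block *heavy* if it has at least $2\sqrt s$ points. By Lemma 2.2.1(iv), the heavy blocks have total size at most $4s$. Call $a\in A$ *exceptional* if the heavy blocks through $a$ have total size at least $0.9s$.

Consider the sum of $|X||X'|$ over ordered pairs of distinct heavy blocks through $a$. If $a$ is exceptional, this sum is at least $0.09s^2$, by Lemma 2.2.1(iii). Its total over all $a$ is at most $2(4s)^2$, by Lemma 2.2.1(ii). So fewer than $400$ points are exceptional.

Suppose $\mathcal G_J$ has $\kappa\ge840$ components. At least $\kappa-420\ge\kappa/2$ of them have at most $s/20$ points and contain a non-exceptional point $a$. Fix such a component and such a point.

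At least $s/20$ points $a'$ outside the component share no heavy block with $a$. Consider the pairs $(b,b')$ in their relations $(a,a',b,b')$. By Lemma 2.2.1(i), each element of $B$ occurs fewer than $2\sqrt s$ times in each coordinate.

Form $J'$ by keeping each element of $B$ independently with probability $s^{-1/2}$. Let $T$ count the above pairs contained in $J'$. Then $1/20\le\mathbb ET\le1$. Separating pairs of pairs according to whether they share zero, two or one elements gives
$$\mathbb ET^2\le(\mathbb ET)^2+2\,\mathbb ET+s\cdot8\sqrt s\cdot s^{-3/2}\le11.$$
So $\mathbb P(T>0)\ge c:=1/4400$. When $T>0$, the component is joined to another one in $\mathcal G_{J\cup J'}$.

The number of components so joined is at most $\kappa$, and its mean is at least $c\kappa/2$. It is therefore at least $c\kappa/4$ with probability at least $c/4$. By Markov's inequality, $|J'|\le8\sqrt s/c$ with probability at least $1-c/8$.

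Some $J'$ satisfies both conditions. Adding it to $J$ leaves at most $(1-c/8)\kappa$ components. Start from $J=\emptyset$ and repeat $O(\log s)$ times. ∎

*Proof of Theorem 1.4.2.* By Lemma 2.1.1, it suffices to rule out a nontrivial pair $(A,B)$ of size $s$. Translate $B$ so that $0\in B$. Then $B\subseteq A-A$.

Let $S$ consist of the set $J$ from Lemma 5.1 and one point from each component of $\mathcal G_J$. Following paths in $\mathcal G_J$, we can write every $a\in A$ as a signed sum of fewer than $2s$ elements of $S$.

If $C$ is large enough, then $L>(16s)^{|S|}$. By the pigeonhole principle, there is $u\not\equiv0\pmod L$ such that every element of $uS$ has an integer representative of modulus less than $L/(16s)$. Hence $uA$ and $uB$ have sets of representatives
$$\tilde A\subset(-L/8,L/8),\qquad\tilde B\subset(-L/4,L/4).$$

Since $L$ is prime, $u$ is invertible, so $\tilde A$ and $\tilde B$ are collision-free sets of $s$ integers. Their differences agree modulo $L$ and have modulus less than $L/2$, so they agree as integers. Theorem 1.2.1 gives $\tilde B=x\pm\tilde A$. Reducing modulo $L$ and multiplying by $u^{-1}$ contradicts the nontriviality of $(A,B)$. ∎

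## Appendix A

We prove Lemma 3.2, keeping the notation of Section 3. We may assume that $\Omega\ne\emptyset$.

Put $B_a=\{b:(a,b)\in\Omega\}$ and $C=\Omega^{\mathsf T}\Omega$. The sizes $|B_a|$ and the entries of $C$ are $O(\sqrt s)$. Since $B$ is collision-free, we can define an even function $h:\mathbb Z_L\to\mathbb R_{\ge0}$ by $h(b-b')=C(b,b')$ for $b\ne b'$, and $h=0$ elsewhere. Then
$$\sum_yh(y)\le\sum_a|B_a|^2=O(s^2),\qquad\sum_yh(y)^2=O(s^{5/2}).\tag{8}$$

Let $E_\tau$ be the set of labels of the critical blocks of type $\tau$, so $|E_\tau|=O(s)$. Define a $0/1$ matrix $I_\tau$ on $A\times E_\tau$ by setting $I_\tau(a,x)=1$ when $x=a-\tau b$ for some $b\in B_a$. In that case, $a$ lies in the block of type $\tau$ and label $x$.

We estimate
$$\Lambda=\sum_{y,y'}h(y)h(y')h(y-y')$$
from above and from below.

**Upper bound.** For a character $\chi$ of $\mathbb Z_L$, we have
$$\hat h(\chi):=\sum_yh(y)\chi(y)=Q(\chi)-|\Omega|,\qquad Q(\chi):=\sum_a\Big|\sum_{b\in B_a}\chi(b)\Big|^2.$$
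Let $D$ be the diagonal matrix with entries $\overline{\chi(2a)}$, $a\in A$. Since $b-b'=(a-b')+(a+b)-2a$,
$$Q(\chi)=\sum_{x\in E_+}\sum_{y\in E_-}\chi(x)\,(I_+^{\mathsf T}DI_-)(x,y)\,\chi(y).$$
Consequently $Q(\chi)^2\le|E_+||E_-|\,\|I_+^{\mathsf T}DI_-\|_{\rm op}^2$.

Put $P_\tau=I_\tau I_\tau^{\mathsf T}$. Its diagonal entries are $O(\sqrt s)$. By Lemma 2.2.1(i), its off-diagonal part $\Gamma_\tau$ is a $0/1$ matrix, so $\|\Gamma_\tau\|_{\rm op}\le s$. The quantity $\|I_+^{\mathsf T}DI_-\|_{\rm op}^2$ is the spectral radius of $P_+DP_-D^*$. Therefore
$$\|I_+^{\mathsf T}DI_-\|_{\rm op}^2\le\|P_+DP_-\|_{\rm op}\le\|\Gamma_+D\Gamma_-\|_F+O(s^{3/2}).$$

Each entry of $\Gamma_+D\Gamma_-$ has the form $\sum_{a\in S}\overline{\chi(2a)}$, for a set $S\subseteq A$ independent of $\chi$. Its fourth absolute moment over uniform $\chi$ counts the solutions in $S$ of $2(a_1-a_2)=2(a_3-a_4)$. There are $O(s^2)$ solutions, because $A$ is collision-free and doubling is at most two-to-one on $\mathbb Z_L$.

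Cauchy–Schwarz over the $s^2$ entries now gives $\mathbb E_\chi\|\Gamma_+D\Gamma_-\|_F^4=O(s^6)$. Hence $\mathbb E_\chi Q^8=O(s^{14})$. Since $|\Omega|=O(s^{3/2})$, also $\mathbb E_\chi\hat h^8=O(s^{14})$. By Hölder's inequality, Parseval's identity and (8),
$$\Lambda=\mathbb E_\chi\hat h^3\le(\mathbb E_\chi\hat h^2)^{5/6}(\mathbb E_\chi\hat h^8)^{1/6}=O(s^{53/12}).\tag{9}$$

**Lower bound.** Define a matrix on $E_+\times E_+$ by
$$\mathcal K(x,x')=\sum_{a:\ I_+(a,x)=I_+(a,x')=1}C(a-x,\,a-x').$$
It is a sum of reindexed principal submatrices of $C$, so it is positive semidefinite. Its entries sum to $\|C\|_F^2$, and its diagonal entries are $O(s)$. For $x\ne x'$, Lemma 2.2.1(ii) shows that at most one $a$ contributes. If one does, then $\mathcal K(x,x')=h(x-x')$.

Let $\mathcal K_0$ be the off-diagonal part of $\mathcal K$, and let $\beta$ be its largest eigenvalue. The matrix $\mathcal K_0$ has $O(s)$ eigenvalues, each at least $-O(s)$. Therefore
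$$\|C\|_F^2\le|E_+|\,(\beta+O(s)),\qquad\beta^3\le\operatorname{tr}\mathcal K_0^3+O(s^4).\tag{10}$$

Consider a triple $(x_1,x_2,x_3)$ contributing to the trace. Let $a$ and $a'$ be the points responsible for $\mathcal K(x_1,x_2)$ and $\mathcal K(x_1,x_3)$, respectively.

There are at most $\sum_a|B_a|^3=O(s^{5/2})$ triples with $a=a'$. Each has weight $O(s^{3/2})$, so together they contribute $O(s^4)$.

If $a\ne a'$, the triple is determined by $y=x_1-x_2$ and $y'=x_1-x_3$. Indeed, $y=(a-x_2)-(a-x_1)$ is a nonzero difference in $B$, so it determines $a-x_1$. Likewise $y'$ determines $a'-x_1$. These determine the nonzero difference $a-a'$, hence $a$, and hence $x_1,x_2,x_3$. The weight of this triple is $h(y)h(y')h(y-y')$.

It follows that $\operatorname{tr}\mathcal K_0^3\le\Lambda+O(s^4)$. By (9) and (10), $\beta=O(s^{53/36})$, and so
$$\|\Omega^{\mathsf T}\Omega\|_F^2=\|C\|_F^2=O(s^{89/36})=O(s^{5/2-1/36}).\qquad∎$$
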